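\documentclass[twocolumn,english,aps,prl]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{babel}

\begin{document}

\title{Entropy at the boundary of the autocorrelation phase space:\\
A sharp bound for every finite range}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The entropy of messages with prescribed autocorrelations can jump at the boundary of the allowed region. The largest possible jump is determined. For stationary sources over $q$ symbols, with finitely many prescribed correlation functions of at most $p$ points each, the boundary entropy never exceeds the entropy of messages without $p$ consecutive zeros, and this value is attained. Equivalently, it is the largest residual entropy of a non-trivial finite-range Hamiltonian with at most $p$-body terms which is invariant under all translations of $\mathbb{Z}^{d}$, in any dimension. For Ising spins with pair interactions and a field it is the logarithm of the golden ratio, $0.694$ bits, and in one dimension all such Hamiltonians attaining it are found.
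\end{abstract}

\maketitle

The rate at which a message can be sent reliably over a noisy channel is set by its entropy per symbol, $H$. For a binary symmetric channel with flip probability $f$, the maximal rate is~\cite{shannon}
\begin{equation}
R=\frac{1-H_{2}(f)}{H},\label{rate}
\end{equation}
where $H_{2}$ is the binary entropy function. Kanter and Rosemarin~\cite{KR} calculated $H$ for periodic sequences $x_{i}=\pm1$ with given coefficients
\begin{equation}
C_{k}=\frac{1}{L}\sum_{i=1}^{L}x_{i}x_{i+k},\qquad k=1,\ldots,l,
\end{equation}
and pointed out that correlations of three or more points can be treated in the same way. For $l=2$ the phase space is the triangle $2|C_{1}|\leq1+C_{2}\leq2$. They observed that the entropy is discontinuous across its two slanted sides, where the couplings of the associated Ising chain diverge. The phase space remains convex when constraints are added, and it has been explored numerically up to $l=5$~\cite{KKK}.

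This discontinuity suggests two questions:
\begin{itemize}
\item how high can the jump be, if any number of coefficients, at any distances, may be prescribed?
\item which constraints produce the highest jump?
\end{itemize}
We answer the first for every order of correlation, alphabet and dimension, and the second for 2-point correlations of binary sequences.

One might expect the jump to approach a full bit as $l$ grows. On the ray $C_{1}=\cdots=C_{l}=-t$, the mean of $(x_{0}+\cdots+x_{l})^{2}$ is $(l+1)(1-lt)$. Hence there is a boundary point with all $|C_{k}|\leq1/l$, close to the uncorrelated source. Nevertheless, we find that no boundary point has entropy above $0.6943$ bits.

To state the results, let the symbols $x_{i}$, $i\in\mathbb{Z}^{d}$, take $q\geq2$ values. A \emph{source} is a probability measure $\mu$ invariant under all shifts $(\theta_{i}x)_{t}=x_{i+t}$, and $h(\mu)$ is its entropy in bits per site. Take finitely many functions $f_{1},\ldots,f_{n}$, each depending on at most $p$ sites. The phase space is the compact convex set of vectors $C=(\langle f_{1}\rangle_{\mu},\ldots,\langle f_{n}\rangle_{\mu})$, and $H(C)$ is the largest entropy of a source with correlations $C$~\cite{note-H}. Boundary and interior are taken relative to the affine hull of the phase space.

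An \emph{energy of order $p$} is a finite sum $e$ of functions of at most $p$ sites each, and its Hamiltonian is $\sum_{i}e(\theta_{i}x)$. It is \emph{non-trivial} if $\langle e\rangle_{\mu}$ is not the same for all sources. A \emph{ground state} is a source minimizing $\langle e\rangle_{\mu}$. By the supporting hyperplane theorem, a source lies on the boundary exactly when it is a ground state of some non-trivial $e=\sum_{k}J_{k}f_{k}$. The highest jump is therefore the largest residual entropy.

Let $\lambda_{p}$ be the positive root of
\begin{equation}
(q-1)\left(\lambda^{-1}+\lambda^{-2}+\cdots+\lambda^{-p}\right)=1.\label{lambda}
\end{equation}
It is the growth rate of the number of words without $p$ consecutive copies of a fixed symbol, and it increases with $p$ from $\lambda_{1}=q-1$ towards $q$. For bits, $\lambda_{2}$ is the golden ratio $\varphi=(1+\sqrt{5})/2$, and $\log_{2}\lambda_{p}\simeq0.694$, $0.879$, $0.947$ for $p=2,3,4$. We prove the following.

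\medskip
\noindent(A) \emph{For all $q\geq2$ and $p,d\geq1$, every ground state of a non-trivial energy of order $p$ obeys}
\begin{equation}
h(\mu)\leq\log_{2}\lambda_{p}.\label{main}
\end{equation}
\emph{Thus $H(C)\leq\log_{2}\lambda_{p}$ on the boundary of every phase space defined above. For each $q,p,d$ the bound is attained.}

\medskip
\noindent(B) \emph{Let $d=1$, $x_{i}=\pm1$, $l\geq1$, and}
\begin{equation}
e=J_{0}x_{0}+\sum_{k=1}^{l}J_{k}x_{0}x_{k},\qquad J_{l}\neq0.\label{pair}
\end{equation}
\emph{A ground state of entropy $\log_{2}\varphi$ exists if and only if, up to a positive factor,}
\begin{equation}
e=x_{0}x_{l}\pm2x_{0}\quad\text{or}\quad e=x_{0}x_{2k}\pm2x_{0}x_{k}\quad(l=2k).\label{extremal}
\end{equation}

\medskip
In particular, in the space of $C_{1},\ldots,C_{l}$ the highest jump occurs only on the faces $1\pm2C_{k}+C_{2k}=0$. These are the slanted sides of the triangle of Ref.~\cite{KR} and their dilations.

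Residual entropy is a classical subject~\cite{AL}, and the relation of chain ground states to cycles in a graph and to a polytope of correlations is well known~\cite{WCS}. Its value has been calculated for many particular chains. Examples are competing first and $k$th neighbor couplings~\cite{redner}, pair couplings of range three, where $\varphi$ is the largest growth rate found for non-zero couplings in zero field~\cite{zarubin}, and the run-length models with growth rate $\lambda_{p}$~\cite{wang}. The closest result we know that is uniform in the range comes from similarity search in DNA. Keich, Li, Ma and Tromp~\cite{KLMT} showed that random bits are most likely to avoid $n$ translates of a pattern of $p$ ones when both the ones and the translates are consecutive. This gives (A) for a binary chain whose energy is a single product of occupation numbers. We know of no earlier bound of this kind for arbitrary competing couplings, where the forbidden patterns are not given in advance and may involve many more than $p$ sites.

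We first treat the pair energy (\ref{pair}), for which a transfer matrix suffices. Write a word of $l+1$ bits as $awb$, where $a=x_{0}$, $b=x_{l}$ and $w=x_{1}\ldots x_{l-1}$, and regard it as an edge from the vertex $aw$ to the vertex $wb$. Give this edge the weight $e(awb)-e_{0}$, where $e_{0}$ is the ground state energy. A cycle defines a periodic sequence, and hence a source, so no cycle has negative weight. The least weight $g(u)$ of a path ending at the vertex $u$ is therefore finite, and the usual shortest-path reweighting gives
\begin{equation}
\tilde{e}(awb)=e(awb)-e_{0}+g(aw)-g(wb)\geq0.\label{tilde}
\end{equation}
A ground state has $\langle\tilde{e}\rangle=0$, so it uses only edges with $\tilde{e}=0$. Let $T$ be the $2^{l}\times2^{l}$ adjacency matrix of these edges and $\lambda_{max}$ its spectral radius. Counting paths gives $h(\mu)\leq\log_{2}\lambda_{max}$.

Now group the rows $aw$ and the columns $wb$ according to $w$. This permutes rows and columns differently, but it preserves the Euclidean operator norm. The matrix becomes a direct sum of $2\times2$ blocks $T_{w}$, indexed by $(a,b)$. For fixed $w$ the coefficient of $ab$ in equation (\ref{tilde}) is $J_{l}\neq0$, so every block contains a zero. A block with three ones has singular values $\varphi$ and $1/\varphi$, and a block with fewer ones has norm at most $\sqrt{2}$. Therefore
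\begin{equation}
\lambda_{max}\leq\|T\|=\max_{w}\|T_{w}\|\leq\varphi,
\end{equation}
which is the bound (\ref{main}) in this case.

To prove (B), suppose that $\lambda_{max}=\varphi$, and scale $e$ so that $J_{l}=\pm1$. Take a non-zero vector $v\geq0$ with $Tv=\varphi v$. Then
\[
\|T^{\top}v-\varphi v\|^{2}=\|T^{\top}v\|^{2}-\varphi^{2}\|v\|^{2}\leq0,
\]
so $T^{\top}v=\varphi v$ as well. For each $w$, the two-component vectors $(v(aw))_{a}$ and $(v(wb))_{b}$ thus either both vanish, or form a pair of singular vectors of $T_{w}$ for the value $\varphi$. In the second case $T_{w}$ has exactly one zero, say at $(a,b)=(\tau(w),\tau'(w))$, and
\begin{equation}
\begin{split}
v(aw)&=\nu(w)\,\varphi^{-a\tau(w)/2},\\
v(wb)&=\nu(w)\,\varphi^{-b\tau'(w)/2},
\end{split}\label{vector}
\end{equation}
with $\nu(w)>0$. Hence $v(aw)>0$ implies $v(wb)>0$ for both values of $b$. Any word can be reached by appending bits, so $v$ is positive everywhere and the second case holds for all $w$.

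It follows that, for each $w$, the function $\tilde{e}$ is a positive multiple of $(1+a\tau)(1+b\tau')$. The coefficient of $ab$ shows that the multiple is one and that $\tau\tau'=J_{l}$:
\begin{equation}
\tilde{e}=1+J_{l}x_{0}x_{l}+x_{0}\tau(w)+J_{l}\tau(w)x_{l}.\label{form}
\end{equation}
Write $F\sim F'$ when $F-F'$ is a constant plus a difference $\psi(aw)-\psi(wb)$. The logarithm of equation (\ref{vector}) gives the first of the relations
\begin{equation}
x_{0}\tau(w)\sim J_{l}\tau(w)x_{l},\qquad e\sim J_{l}x_{0}x_{l}+2x_{0}\tau(w),\label{relations}
\end{equation}
and the second then follows from equations (\ref{tilde}) and (\ref{form}).

Consider the linear map which sends constants to zero and translates every product of spins so that its first site is $0$. It turns $\sim$ into equality, and it leaves both sides of the second relation unchanged. Thus
\begin{equation}
2\tau(w)=J_{0}+\sum_{k=1}^{l-1}J_{k}x_{k}.
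\end{equation}
The square of the right side is identically $4$, so exactly one of its coefficients is non-zero. This leaves $\tau=\pm1$ or $\tau=\pm x_{k}$. Applying the same map to the first relation gives $x_{0}=J_{l}x_{0}$ or $x_{0}x_{k}=J_{l}x_{0}x_{l-k}$, respectively. Hence $J_{l}=1$, and in the second case $l=2k$. These are the energies (\ref{extremal}).

Conversely, $x_{0}x_{l}\pm2x_{0}\sim(1\pm x_{0})(1\pm x_{l})$. This energy imposes nearest-neighbor exclusion on $l$ interleaved chains, whose maximal entropy is $\log_{2}\varphi$ per site. The second energy in (\ref{extremal}) is equivalent to $(1\pm\sigma_{0})(1\pm\sigma_{k})$, where $\sigma_{i}=x_{i}x_{i+k}$. The map $x\mapsto\sigma$ is onto and $2^{k}$-to-one, so the entropy is the same. This completes the proof of (B).

For higher orders the norm of $T$ is not enough. The coefficient of $ab$ now depends on $w$ and may vanish for most $w$, and a single block of four ones already gives $\|T\|=2$. We prove (A) by a weighted count of configurations, carried out once in each reading direction.

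Label the symbols $0,\ldots,q-1$, and order $\mathbb{Z}^{d}$ lexicographically. This order is invariant under translations. Every function of finitely many sites has a unique expansion in the monomials $\prod_{s\in A}\delta(x_{s},\gamma_{s})$, with all $\gamma_{s}\neq0$. For an energy of order $p$, only degrees $|A|\leq p$ occur. The operation
\begin{equation}
\partial_{s}^{\gamma}F=F|_{x_{s}=\gamma}-F|_{x_{s}=0}
\end{equation}
selects the monomials containing $\delta(x_{s},\gamma)$ and removes that factor from them.

Drop the constant term of $e$, translate every monomial so that its first site is $0$, and collect equal terms. The ground states are unchanged, and the new $e$ is not zero, because it is non-trivial. Let $D$ be the set of sites on which it depends, and let $l$ be the last of them. If $l=0$, then $e$ is a non-constant function of $x_{0}$. A ground state then omits some symbol, so $h(\mu)\leq\log_{2}(q-1)$ and we are done.

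Otherwise $p\geq2$, and there are symbols $\alpha,\beta$ for which
\begin{equation}
Q=\partial_{0}^{\alpha}\partial_{l}^{\beta}e\not\equiv0.
\end{equation}
The function $Q$ has degree at most $p-2$, and depends only on sites strictly between $0$ and $l$.

Fix a cube $\Lambda$, and freeze the symbols outside it arbitrarily. Let $E(x)$ be the sum of $e(\theta_{i}x)$ over all $i$ such that $i+D$ meets $\Lambda$. Let $G$ be the set of configurations in $\Lambda$ which minimize $E$, and put $I=\{i:i+D\subseteq\Lambda\}\subseteq\Lambda$. We shall show that
\begin{equation}
|G|\leq2^{1+|\Lambda\setminus I|}\,\lambda_{p}^{|\Lambda|}.\label{count}
\end{equation}

The first step replaces the zero in the block $T_{w}$ by an exchange argument~\cite{note-ideas}. For $i\in I$, let $w$ denote the symbols at all sites strictly between $i$ and $i+l$. Call $i$ \emph{active} if $Q(\theta_{i}x)\neq0$; this depends only on $w$. A term $e(\theta_{j}x)$ with $j<i$ involves only sites before $i+l$, and a term with $j>i$ involves only sites after $i$. So if we fix $w$, $x_{i}=a$ and $x_{i+l}=b$, these two groups of terms can be minimized independently. The minimum of $E$ under these conditions has the form
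\begin{equation}
M(a,b)=M_{-}(a)+M_{+}(b)+e(a,w,b).
\end{equation}
Consequently
\[
M(\alpha,\beta)-M(\alpha,0)-M(0,\beta)+M(0,0)=Q(\theta_{i}x).
\]
If $i$ is active, $M$ is not constant. We can then choose a pair $(a_{i}(w),b_{i}(w))$ at which $M$ exceeds $\min E$, and we fix these choices from now on.

Say that an active $i$ has a \emph{left match} if $x_{i}=a_{i}(w)$, and a \emph{right match} if $x_{i+l}=b_{i}(w)$. For $x\in G$ no $i$ has both. Let $n_{L}(x)$ and $n_{R}(x)$ be the numbers of left and right matches.

The second step describes how a site becomes active as the symbols are read in increasing order. If $Q$ is not constant, take the last site $s$ on which it depends, and apply an operation $\partial_{s}^{\gamma}$ with a non-zero result. Repeat this until a constant is reached. The degree drops each time, so the number of steps is some $m\leq p-2$, possibly zero. Numbering them backwards, we obtain functions $Q_{m}=Q,Q_{m-1},\ldots,Q_{0}$ and sites
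\[
0<s_{1}<\cdots<s_{m}<s_{m+1}\equiv l
\]
in $D$, with $Q_{j}=\partial_{s_{j+1}}^{\gamma_{j+1}}Q_{j+1}$ for $j<m$. They have three properties:
\begin{itemize}
\item $Q_{0}$ is a non-zero constant;
\item $Q_{j}$ depends only on sites before $s_{j+1}$;
\item if $j<m$ and $Q_{j}(x)\neq0$, then at least one value of the symbol at $s_{j+1}$ makes $Q_{j+1}(x)\neq0$.
\end{itemize}

The third step supplies a weight for each of these stages. Put $r=m+2$ and $\lambda=\lambda_{r}>1$, and define
\begin{equation}
V_{j}=(q-1)\sum_{k=1}^{r-j}\lambda^{-k},\qquad0\leq j\leq m+1.
\end{equation}
This is the principal eigenvector of the transfer matrix for runs shorter than $r$. It obeys $V_{0}=1$ and
\begin{equation}
\lambda V_{j}=q-1+V_{j+1}\quad(j\leq m),\qquad\lambda V_{m+1}=q-1.\label{eigen}
\end{equation}
Let $c_{0}=1$, and $c_{j}=V_{j}/V_{j-1}\in(0,1)$ for $1\leq j\leq m+1$. We claim that every set $B\subseteq\{0,\ldots,m\}$ containing $0$ satisfies
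\begin{equation}
q-1+\prod_{j\in B}c_{j+1}\leq\lambda\prod_{j\in B}c_{j}.\label{key}
\end{equation}
For an initial segment $B=\{0,\ldots,k\}$ this is an equality, by equation (\ref{eigen}). We must show that initial segments are the worst case.

Put $u_{j}=-\ln c_{j}$. For $1\leq j\leq m+1$,
\begin{equation}
u_{j}=\ln\frac{1-\lambda^{-(r-j+1)}}{1-\lambda^{-(r-j)}}=\sum_{k\geq1}\frac{1-\lambda^{-k}}{k}\,\lambda^{-k(r-j)}.
\end{equation}
This is a sum of positive geometric sequences in $j$. By the Cauchy--Schwarz inequality, $u_{j}/u_{j+1}$ is therefore non-increasing for $1\leq j\leq m$. In terms of the convex function $\Phi(U)=\ln(q-1+\exp(-U))$, the claim is $\Gamma(B)\leq\ln\lambda$, where
\[
\Gamma(B)=\Phi\Big(\sum_{j\in B}u_{j+1}\Big)+\sum_{j\in B}u_{j}.
\]
Let $\eta-\rho U$ be the tangent to $\Phi$ at $U=\sum_{j\in B}u_{j+1}$. The set $B'=\{0\}\cup\{1\leq j\leq m:u_{j}>\rho u_{j+1}\}$ is an initial segment, and
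\begin{align*}
\Gamma(B)&=\eta+\sum_{j\in B}(u_{j}-\rho u_{j+1})\\
&\leq\eta+\sum_{j\in B'}(u_{j}-\rho u_{j+1})\leq\Gamma(B')=\ln\lambda.
\end{align*}
This proves (\ref{key}). If $0\notin B$, applying it to $B\cup\{0\}$ gives the same inequality with $\lambda$ replaced by $\lambda/c_{1}$. This is less than $2\lambda$, since $c_{1}=V_{1}\geq(q-1)/\lambda>1/2$.

The fourth step is the weighted count. For $i\in I$ and $0\leq j\leq m$, let $\omega_{i,j}(x)=c_{j}$ if $Q_{j}(\theta_{i}x)\neq0$, and $\omega_{i,j}(x)=1$ otherwise. In particular $\omega_{i,0}=1$. With $z=1/c_{m+1}>1$, define also
\begin{equation}
\omega_{i,m+1}(x)=\begin{cases}
z & \text{$i$ has only a left match},\\
1/z & \text{$i$ has only a right match},\\
0 & \text{$i$ has both matches},\\
1 & \text{otherwise}.
\end{cases}
\end{equation}
The product $W(x)=\prod_{i\in I}\omega_{i,m+1}(x)$ is non-negative, and equals $z^{n_{L}-n_{R}}$ on $G$. Telescoping in $j$ gives
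\begin{equation}
W=\prod_{t\in\Lambda}\kappa_{t},\qquad\kappa_{t}=\prod_{\substack{i\in I,\ 0\leq j\leq m\\ i+s_{j+1}=t}}\frac{\omega_{i,j+1}}{\omega_{i,j}}.\label{kappa}
\end{equation}
Each $j$ occurs at most once in $\kappa_{t}$, with $i=i_{j}\equiv t-s_{j+1}$. The numerator of $\kappa_{t}$ depends only on sites up to $t$, and its denominator only on sites before $t$.

Fix the symbols before $t$. Let $B$ be the set of $j\in\{0,\ldots,m\}$ with $i_{j}\in I$ and $Q_{j}(\theta_{i_{j}}x)\neq0$, so that the denominator is $\prod_{j\in B}c_{j}$. We bound the sum of $\kappa_{t}$ over $x_{t}$ in two cases. Which case applies is determined by the symbols already fixed.

\begin{itemize}
\item Suppose that $m\in B$ and $i_{m}$ has a left match. One value of $x_{t}$ creates a right match and makes the numerator zero. For the other values the numerator is at most $z$. The denominator is at least $c_{0}c_{1}\cdots c_{m}=V_{m}$, so
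\[
\sum_{x_{t}}\kappa_{t}\leq\frac{(q-1)z}{V_{m}}=\frac{q-1}{V_{m+1}}=\lambda.
\]

\item Otherwise every factor of the numerator is at most one. For each $j\in B$ there is a symbol $\xi_{j}$ such that $x_{t}=\xi_{j}$ gives $\omega_{i_{j},j+1}=c_{j+1}$. For $j<m$ this is the third property of the $Q_{j}$, and for $j=m$ we take the symbol which creates a right match. The sum of the numerators is thus at most
\[
\sum_{\xi=0}^{q-1}\ \prod_{j\in B:\ \xi_{j}=\xi}c_{j+1}\leq q-1+\prod_{j\in B}c_{j+1},
\]
by repeated use of $y+y'\leq1+yy'$ for $y,y'\in[0,1]$. Inequality (\ref{key}) now gives $\sum_{x_{t}}\kappa_{t}\leq\lambda$ if $0\in B$, and $\sum_{x_{t}}\kappa_{t}\leq2\lambda$ if $0\notin B$.
\end{itemize}

Since $Q_{0}$ never vanishes, $0\notin B$ only when $t\notin I+s_{1}$, which happens at exactly $|\Lambda\setminus I|$ sites of $\Lambda$. Sum equation (\ref{kappa}) over all configurations in $\Lambda$, one site at a time from the last to the first. Using $\lambda\leq\lambda_{p}$, we find
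\begin{equation}
\sum_{x\in G}z^{\,n_{L}(x)-n_{R}(x)}\leq2^{|\Lambda\setminus I|}\lambda_{p}^{|\Lambda|}.\label{tilted}
\end{equation}
Because $z>1$, the right side bounds the number of $x\in G$ with $n_{L}\geq n_{R}$.

The remaining configurations are counted by reading the cube backwards. Keep the function $Q$ and the pairs $(a_{i},b_{i})$, and repeat the second, third and fourth steps for the reversed order, with positions measured from $i+l$. The values of $m$ and $z$ may change, but still $m\leq p-2$ and $z>1$. Left and right matches exchange roles, so the same quantity bounds the number of $x\in G$ with $n_{R}\geq n_{L}$. Adding the two bounds proves (\ref{count}).

The passage from (\ref{count}) to (\ref{main}) is standard~\cite{AL}. Let $\mu$ be a ground state, and let $\Delta(x)\geq0$ be the excess of $E(x)$ over its minimum, given the symbols outside $\Lambda$. Choose $N$ so large that no translate of $D$ meets two of the cubes $\Lambda+Ni$, $i\in\mathbb{Z}^{d}$. Replace the content of each cube by its first minimizer in a fixed ordering, and average the resulting measure over the $N^{d}$ shifts. This produces a source of energy $\langle e\rangle_{\mu}-N^{-d}\langle\Delta\rangle_{\mu}$, so $\Delta=0$ almost surely.

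As the cube grows, $G$ depends on only $o(|\Lambda|)$ outside symbols, and $|\Lambda\setminus I|=o(|\Lambda|)$. Hence at most $2^{o(|\Lambda|)}\lambda_{p}^{|\Lambda|}$ patterns in $\Lambda$ have positive probability, which gives (\ref{main}).

Finally, the bound is attained by
\begin{equation}
e=\prod_{k=0}^{p-1}\delta(x_{k},0).\label{run}
\end{equation}
The ground states are the sources without $p$ consecutive zeros, and one of them has entropy $\log_{2}\lambda_{p}$~\cite{shannon}. For $d>1$, place independent copies of this source on parallel lines. This completes the proof of (A)~\cite{note-even}.

The result has two consequences for the scheme of Ref.~\cite{KR}. First, on the boundary of any 2-point phase space of binary messages, the rate (\ref{rate}) is at least $1/\log_{2}\varphi\simeq1.44$ times the rate for unbiased uncorrelated messages.

Second, the decoder needs finite couplings which reproduce the correlations of the source, and a single number can guarantee that they exist. If $h(\mu)>\log_{2}\lambda_{p}$, then by (A) the source is in the interior of the phase space, for \emph{every} finite list of correlations of at most $p$ points. The concave function $H$ has a finite supergradient $J$ at an interior point. The source of maximal entropy with these correlations then maximizes $h-\sum_{k}J_{k}\langle f_{k}\rangle$ over all sources, so it is an equilibrium state with finite couplings. The threshold cannot be lowered. Such equilibrium states give every word a positive probability, whereas the extremal source for (\ref{run}) has $\langle e\rangle=0$.

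Invariance under all translations is essential. By (A), no non-trivial Ising model with finite-range pair couplings and a field, having the full translation symmetry of a Bravais lattice, has residual entropy above $\ln\varphi\simeq0.4812$ nats per spin. The triangular antiferromagnet has $0.3231$~\cite{wannier}. The kagome antiferromagnet, with three spins per cell, has $0.5018$~\cite{kagome}, and so is more degenerate than any of these models.

We have shown that the highest entropy jump is fixed by the order of the correlations and the size of the alphabet, whatever the range or the dimension. The extremal Hamiltonians have been classified only for Ising pair chains, and at higher orders new ones appear~\cite{note-more}. We also leave open whether $\log_{2}\varphi$ is isolated among the residual entropies of pair chains, and whether the bound survives for summable interactions of infinite range.

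\begin{thebibliography}{99}
\bibitem{note-H}In the interior, the Gibbs variational principle identifies $H$ with the saddle point expression of Ref.~\cite{KR}. Since $H$ is concave and upper semicontinuous, its value at a boundary point is its limit along any segment from the interior. There are no sources outside the phase space, so this value is the height of the jump.
\bibitem{note-even}For bits and even $p$, the bound is also attained with correlations of even order only. The energy $\prod_{k=0}^{p}(1+x_{k})+\prod_{k=0}^{p}(1-x_{k})$, with $x_{k}=\pm1$, has order $p$ because its odd terms cancel. In the variables $x_{i}x_{i+1}$ it forbids $p$ consecutive plus signs.
\bibitem{note-more}For example, the indicator that both $x_{0}=x_{2}=x_{4}$ and $x_{1}=x_{3}=x_{5}$ is a product of two quadratic functions of the spins, so it has order $4$. It forbids four consecutive plus signs in the variables $x_{i}x_{i+2}$, and its residual entropy is $\log_{2}\lambda_{4}$.
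\end{thebibliography}

\end{document}
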